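# How a silent team can make its enemy's reaction unforgeable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team that cannot communicate may read its own situation from an opponent's reaction, but the opponent can lie. Falco solved this conflict for a scalar Gaussian team, where commitment recovers the whole cost the opponent would have paid to conceal, and asked when this holds in general. We show that arbitrarily small private steps, taken before the opponent reacts, can remove the difficulty. Suppose the members' positions have a joint density and the opponent observes a smooth function of them in which no subgroup's influence can be separated from the rest. Suppose also that its favorite reaction reveals this observation and that all members see the reaction exactly. Without any shared secret, the members can step so that, with high probability, an honest reaction tells each of them where the others stand and a false one is rejected by all. This yields an exact formula for the committed value in the limit of vanishing steps, for finite team action sets and bounded payoffs, with a continuous cost of lying and a condition on ties. For a hostile opponent and additive team payoffs, the formula is the Gaussian identity, for every such prior and in every dimension. Without steps the identity can fail by an arbitrarily large factor. A counterpart holds for inseparable finite games with hostile, additive payoffs played on many fronts.

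**Significance.** An opponent that reacts to a whole group knows something no member can check. It usually does not know how each member contributed to what it saw. We show how a committed team can turn this ignorance into a seal on the opponent's reaction, provided the reaction can be read precisely. The opponent can deliver the team's message intact or visibly withhold it. The team can then buy the truth for no more than the opponent would have gained by hiding.

---

In the sixth book of the *Iliad*, Bellerophon carries a folded tablet to Lycia without knowing that it orders his death. The sender's enemy serves as his courier, and neither reads the message nor rewrites it. This paper gives conditions under which a team that cannot talk can put its opponent in the same position.

Picture several hunters around an animal that flees from their center of mass. Its flight could tell each hunter about the others, so it has a reason to feint, and no hunter can recognize a feint alone. Now let each hunter first shift, by as little as we like, to one of many marked spots nearby. The animal may know the map of spots. If the map is well designed, many arrangements explain the center that the animal senses, while a hunter who knows his own spot can find only one. If the animal feints, no hunter can find any.

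Falco (1) introduced the underlying game, calling the opponent a *witness* and its reaction a *tell*. For a scalar Gaussian team with squared-error losses, he proved

$$V_{CWE}=V_{WC}+\theta D_{WC}.\tag{1}$$

The left side is the team's value when it commits to its responses. On the right are its value when the witness commits instead, and the cost the witness then pays to conceal. He also reports a finite counterexample, a test for finite games and some sufficient classes, and leaves general conditions open. The obstacle is that the team must reward honesty without being able to recognize it, so every reward also attracts liars.

We add one ability to his model: each member may take a small step before the witness looks. When positions have a density and the witness observes a smooth, inseparable fact, such steps make the tell unforgeable (Theorem 1). This determines the limiting value of commitment for general conflicts of interest (Theorem 2) and gives Eq. 1 for hostile, additive payoffs (Corollary 1). Neither the steps nor inseparability can be dropped (Proposition 1). Finite games have a corresponding result when played on many fronts (Theorem 3).

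### The witness game with small steps

**Definition 1 (Game).** Each member $i$ of a team $\mathcal N=\{1,\dots,N\}$, $N\ge2$, observes its own position $o_i$ in a Euclidean space. The profile $o$ has a joint density. The group fact is $\varphi=f(o)$, where $f$ is a Borel map into a Borel set $\Phi\subseteq\mathbb R^k$. The team publicly commits to a policy, and play proceeds as follows.

1. Each member privately steps to a point $x_i$ with $|x_i-o_i|\le\varepsilon$.
2. The witness observes only $\varphi'=f(x)$ and chooses a tell $w\in W$.
3. Each member sees $w$ and chooses an action $a_i$ from a finite set.

Members may randomize privately, but have no messages and no shared coin. The team receives $u(a,o)$ and the witness receives $h(a,o)-\theta d(w,\varphi')$, with $\theta>0$. The witness is *hostile* if $h=-u$. The hostile case with $\varepsilon=0$ is Falco's game.

**Assumption 1 (Payoffs).** The functions $u$ and $h$ are bounded and Borel. For each $o$, all maximizers of $h(\cdot,o)$ give the team the same payoff, as is automatic under hostility. The set $W$ is a compact metric space, and the regret $d\ge0$ is bounded and uniformly continuous. There is a one-to-one Borel map $b:\Phi\to W$, the *honest* reaction, with $d(b(\varphi),\varphi)=0$.

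**Assumption 2 (Inseparability).** On an open set of probability one, $f$ is continuously differentiable, and its derivative with respect to the positions of each subgroup $S$ has constant rank $\rho(S)$, with $\rho(\mathcal N)=k$. For every nonempty proper subgroup,

$$\rho(S)+\rho(S^c)>k.\tag{2}$$

Eq. 2 says that, however the team is split, some change in the fact could have come from either side. It holds for sums and centers of mass, and for every smooth scalar fact whose gradient in each member's position is nonzero.

**Definition 2 (Committed value).** Write $U=\mathbb Eu$ and $D=\mathbb Ed$. A witness strategy is a *$\delta$-best response* if its expected payoff is within $\delta$ of the supremum. For each policy, take the supremum of $U$ over $\delta$-best responses and let $\delta\downarrow0$. The value $V_\varepsilon$ is the supremum of this limit over policies. In particular, $V_0\ge V_{CWE}$ whenever Falco's equilibrium exists.

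### What existing theory already explains

Economic theory treats verifiable disclosure (2, 3, 4) and commitment against costly manipulation (5) as different environments. Here the receivers create verifiability themselves. Correlated signals can remove information rents when transfers are available (6), and a receiver's private information can confuse a sender into honesty (7). Private types can also serve as encryption keys for a trusted mediator (8, 9). Our team has neither transfers nor a mediator.

The closest coding results concern untrusted relays. He and Yener (10) obtain secrecy and tamper detection for two users of an additive channel. Graves and Wong (11) obtain keyless integrity for two users by choosing rates at which they can decode and the relay cannot. We use that idea and their form of decoder. Eq. 2 parallels the condition for a group to be able to generate a secret key (12). Table 1 shows what the game requires beyond these results.

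**Table 1. What the witness game requires beyond earlier results.**

| Closest existing theory | What it provides | What is still needed |
|---|---|---|
| Gaussian witness game (1) | Eq. 1 without steps | General priors, payoffs and dimensions |
| Tampering relays (10, 11) | Two users detect forgery over long blocks | A unanimous verdict of $N$ members from one reaction |
| Multi-way secure relays (13) | Secrecy from an obedient relay | Protection against lies, and a reason to deliver |

## Results

### The sealed tell

Detecting lies is not enough. A hostile witness could profit by convincing only some members, by making acceptance depend on positions it cannot see, or by learning from the steps. The first theorem excludes all three.

Partition each member's space into cubes of side $\ell$, a negative power of 2. Member $i$'s *message* $q_i$ consists of the cube containing $o_i$ and a private roll of a fair die with $1/\ell$ faces.

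**Theorem 1 (Sealed tell).** Let Assumption 2 hold. For every $\delta>0$ and all sufficiently small $\ell$, there are step rules, decoders and a partition of $\mathbb R^k$ into cells with the following properties. Each member stays in its cube, and the law of $x_i$ depends only on $q_i$. Write $z(y)$ for the cell containing $y$.

(a) *Disguise.* The laws of $(q,\varphi')$ and $(q,\varphi)$ are within $\delta$ in total variation.

(b) *All or nothing.* Let a public claim $\zeta$, which is a cell or a blank, be generated in any way from $(q,\varphi')$ and independent randomness. Each decoder uses only $\zeta$ and its member's private information. With probability at least $1-\delta$, every member outputs the whole profile $q$ if $\zeta=z(\varphi')$, and every member rejects otherwise.

*Proof idea.* For a scalar sum, give each member $M^r$ random spots per message, with $r$ slightly above $1/N$, and read the sum to precision about $1/M$. The witness faces about $M^{Nr-1}\gg1$ consistent arrangements. A member who knows its own spot expects $M^{(N-1)r-1}\ll1$ false ones. The main work is to show that every claim leaves only a bounded number of the witness's candidate arrangements on which any decoder errs. The full proof is in *Materials and Methods*. ∎

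### The witness second welfare theorem

Imagine that the witness could, if it chose, show every position to every member without seeing them itself. A *pooled plan* $\alpha$ assigns a lottery over action profiles to each $o$. A *silent plan* is a pooled plan of the form $\prod_i\pi_i(a_i\mid o_i)$. Put $H_\alpha(\varphi)=\mathbb E_\alpha[h\mid\varphi]$. The team promises $\alpha$ if the witness delivers, and threatens a silent plan $\pi^w$ if it refuses and plays $w$. The *verified value* is

$$V^\circ=\sup_{\alpha,\,(\pi^w)}\Big\{\mathbb E_\alpha u:\ H_\alpha(\varphi)\ge H_{\pi^w}(\varphi)-\theta d(w,\varphi)\ \text{ a.s., for each }w\Big\}.\tag{3}$$

The only constraint is that the witness be willing to deliver. No constraint is needed to stop it from claiming the reward meant for another state.

**Theorem 2 (Witness second welfare theorem).** Under Assumptions 1 and 2,

$$\lim_{\varepsilon\downarrow0}V_\varepsilon=V^\circ .$$

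Moreover, for every $\varepsilon>0$ there are a policy with steps at most $\varepsilon$ and a $\delta>0$ such that *every* $\delta$-best response gives $U\ge V^\circ-\varepsilon$ and $D\le\varepsilon$.

*Proof.* For $\delta>0$, fix a finite set $W_\delta\subseteq W$ and a Borel rounding $w\mapsto[w]\in W_\delta$ with $|d(w,\cdot)-d([w],\cdot)|\le\delta$.

*The policy.* Fix $(\alpha,(\pi^w))$ feasible in Eq. 3 and $\tau\in(0,1)$. Let $a^\dagger(o)$ maximize $h(\cdot,o)$. Let $\alpha_\tau$ play $a^\dagger$ with probability $\tau$ and $\alpha$ otherwise.

Take $\ell\le\delta$ so small that Theorem 1 applies with steps at most $\varepsilon$. By martingale convergence, we may also require that $u$, $h$, $\alpha_\tau$ and the finitely many $\pi_i^w$, $w\in W_\delta$, be within total $L^1$ distance $\delta$ of their averages over cubes. For $\pi^w_i$ we average over member $i$'s cube only.

Members read $w$ as the claim $z(b^{-1}(w))$, or as a blank if $w\notin b(\Phi)$. A member that outputs a message profile plays its part of the averaged $\alpha_\tau$. It uses member 1's die for the lottery, with probabilities rounded to multiples of $\ell$. A member that rejects plays the averaged $\pi_i^{[w]}$.

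*An ideal game.* Suppose instead that nobody steps, and let $R$ be the event that the claim differs from $z(\varphi)$. Let the team play $\pi^{[w]}$ on $R$ and $\alpha_\tau$ off $R$.

Uniformly over witness strategies, the expectations of $u$, $h$ and $d$ in the two games differ by $O(\delta)$. To see this, replace $u$ and $h$ by their cube averages and apply Theorem 1(b). Each expectation becomes that of a bounded function of $(q,\varphi')$. Replace $\varphi'$ by $\varphi$ using part (a), and undo the averaging.

*Incentives.* Put $\Delta=H_{a^\dagger}-H_\alpha\ge0$, so that $H_{\alpha_\tau}=H_\alpha+\tau\Delta$. In the ideal game, $w$ is independent of $o$ given $\varphi$. The witness's conditional shortfall relative to honesty is $\theta d$ off $R$. On $R$ it is

$$s=H_{\alpha_\tau}-H_{\pi^{[w]}}+\theta d=(H_{a^\dagger}-H_{\pi^{[w]}})+\theta d-(1-\tau)\Delta .$$

Feasibility gives $s\ge\tau\Delta-\theta\delta$. A $\delta$-best response in the real game has expected shortfall $O(\delta)$ in the ideal one. Hence $\mathbb E[d;R^c]=O(\delta)$ and $\mathbb E[\Delta;R]=O(\delta/\tau)$. The second expression for $s$ then gives

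$$\mathbb E\big[H_{a^\dagger}-H_{\pi^{[w]}}+\theta d\,;R\big]=O(\delta/\tau).$$

Thus $D\to0$ as $\delta\to0$. Moreover, on $R$ both the actual action and an action drawn from $\alpha_\tau$ fall short of maximizing $h$ by $O(\delta/\tau)$ in expectation.

Let $\gamma(o)$ be the least positive value of $h(a^\dagger,o)-h(a,o)$, or 1 if there is none. For any $\xi>0$, the probability that $R$ occurs and one of these two actions fails to maximize $h$ is at most $\Pr(\gamma<\xi)+O(\delta/(\tau\xi))$. All maximizers give the team the same payoff. Therefore $U\to\mathbb E_{\alpha_\tau}u$, uniformly over $\delta$-best responses. Choosing $\alpha$ nearly optimal, then $\tau$ small, then $\delta$ small proves the second assertion.

*Upper bound.* Take policies with steps $\varepsilon_j\to0$ and $\delta_j$-best responses with $\delta_j\to0$, along which $U$ converges. Let $\alpha_j$ be the law of the actual action $a$ given $o$. Let $a^w$ be the action that a fixed tell $w$ would produce. Because members randomize independently, its law given $o$ is a silent plan $\pi_j^w$.

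By the Banach–Alaoglu and Tychonoff theorems, $\alpha_j$ and all the $\pi^w_{j,i}$ converge weak\* in $L^\infty$ along a subnet, to $\alpha$ and $\pi_i^w$. The products over $i$ also converge, because sums of products of one-member functions are dense in Lebesgue $L^1$. This is the usual role of a joint density (14).

Fix $w$ and a continuous $\chi:\mathbb R^k\to[0,1]$. The witness could switch to $w$ with probability $\chi(\varphi')$. Since its actual regret is nonnegative,

$$\mathbb E[\chi(\varphi')h(a,o)]\ \ge\ \mathbb E\big[\chi(\varphi')\big(h(a^w,o)-\theta d(w,\varphi')\big)\big]-\delta_j .$$

As $f$ is almost surely continuous, $\varphi'\to\varphi$ in probability. Replacing $\varphi'$ by $\varphi$ and passing to the limit gives $\mathbb E[\chi\cdot(H_\alpha-H_{\pi^w}+\theta d(w,\cdot))]\ge0$ for all $\chi$. So $(\alpha,(\pi^w))$ is feasible in Eq. 3, and $\lim U=\mathbb E_\alpha u\le V^\circ$. ∎

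### Recovering the cost of concealment

In the next statement, $\pi$ and $\sigma$ range over team policies and witness strategies in the game *without* steps.

**Corollary 1 (The concealment identity).** Let Assumptions 1 and 2 hold.

(a) For a hostile witness, $\displaystyle\lim_{\varepsilon\downarrow0}V_\varepsilon=\sup_\pi\inf_\sigma\,[U+\theta D]$.

(b) If also $u=\sum_iu_i(a_i,o)$, then

$$\lim_{\varepsilon\downarrow0}V_\varepsilon=\inf_\sigma\Big[\sup_\pi U+\theta D\Big]=V_{WC}+\theta D_{WC},$$

where the last expression is evaluated along a minimizing sequence if no optimum exists.

(c) If instead one action profile minimizes $h(\cdot,o)$ for every $o$, the limit is the full-information value $\mathbb E\max_au(a,o)$, however small $\theta$ is.

*Proof.* (a) Given a feasible pair in Eq. 3, the policy $w\mapsto\pi^{[w]}$ ensures $U+\theta D\ge\mathbb E_\alpha u-\theta\delta$ against every $\sigma$. So $V^\circ$ is at most the stated value.

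Conversely, given a policy $\pi$, let $G(\varphi)$ be the essential infimum over $w$ of $\mathbb E_{\pi^w}[u\mid\varphi]+\theta d(w,\varphi)$. It is an infimum over a countable set of tells, which we may take dense. Hence $\inf_\sigma[U+\theta D]\le\mathbb EG$, and

$$\mathbb E[\min_au\mid\varphi]\le G\le\mathbb E[\max_au\mid\varphi].$$

A pooled plan that mixes the best and worst actions, with weights depending on $\varphi$, has $\mathbb E_\alpha[u\mid\varphi]=G$. It is feasible, so $V^\circ\ge\mathbb EG$.

(b) Restrict the witness to $W_\delta$. The policies then form a weak\* compact convex set. By additivity, $U+\theta D$ is affine in each argument and continuous in $\pi$, so Fan's minimax theorem (15) exchanges the supremum and infimum. Extending the policy to $W$ by rounding loses at most $\theta\delta$. Thus the value in (a) is at least the stated infimum, and the reverse inequality always holds.

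(c) Use the minimizing profile as every threat. Then every pooled plan is feasible. ∎

Nature can also take the steps. Suppose $u$ and $h$ are uniformly continuous in position, and use the law of $x$ as the prior. Each member can regenerate its private randomness from its conditional law given $x_i$, and payoffs change by $O(\delta)$ for small $\ell$. Thus arbitrarily small displacements of the prior give games *without steps* whose value is at least $V^\circ$ minus an arbitrarily small amount.

### Why steps and inseparability matter

**Proposition 1 (Sharpness).**

(a) For every integer $m\ge1$ there is a hostile, additive game with nonnegative team payoffs, satisfying Assumptions 1 and 2, in which $V_0\le3$ and $V_\varepsilon\ge m$ for all $\varepsilon>0$.

(b) Let positions be independent and $f$ be linear onto $\mathbb R^k$, $k\ge1$. The formula in Theorem 2 holds for all payoffs satisfying Assumption 1 if and only if Eq. 2 holds.

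*Proof.* (a) Let positions be independent and uniform on $[0,1)^{2m}$, and let $\varphi$ be their sum modulo 1. Let $W$ be the corresponding torus and $\|\cdot\|$ the distance on the circle. Set $\theta=1$, $\Lambda=m4^m$, $L=4\Lambda$ and

$$d(w,\varphi)=\sum_j\min\{1,L\|w_j-\varphi_j\|\}.$$

Only member 1's action matters. It picks $m$ coordinates and guesses each on the grid of multiples of $1/L$. The team earns $\Lambda$ if all guesses are within $2/L$ of the truth, and 0 otherwise.

Let member 1 pick its coordinates at random and round the tell. If $d<m$, at least $m$ coordinates of the tell are accurate to $1/L$, so the team wins with probability at least $4^{-m}$. Hence $U+D\ge m$ against every witness. Corollary 1 and the monotonicity of $V_\varepsilon$ give $V_\varepsilon\ge m$.

Without steps, $o_1$ is independent of $\varphi$. The witness can deviate by redrawing one random coordinate of $\varphi$ and acting on the result. The true and redrawn facts are exchangeable, so we may evaluate this deviation by keeping the tell and redrawing the fact. Regret rises by at most 1. With probability $1/2$ the coordinate was not picked and the team's payoff is unchanged. Otherwise the team wins with probability at most $4/L$. A $\delta$-best response therefore satisfies

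$$U+D\le U/2+2\Lambda/L+D+1+\delta,$$

so $U\le3+2\delta$.

(b) Sufficiency is Theorem 2. If Eq. 2 fails, some $S$ and $S^c$ move the fact in complementary subspaces, so the witness sees their contributions separately. Label them so that $\rho(S^c)\ge1$. Choose an event $E$ of probability $1/2$ determined by the contribution of $S^c$ before stepping.

A member $i\in S$ chooses $a_i\in\{0,1\}$. Let $u=\mathbf 1\{a_i=\mathbf 1_E\}$, $h=a_i$ and $\theta d\le1/4$. The threat $a_i=0$ gives $V^\circ=1$.

For any policy and $\delta$-best response, let $p_1$ and $p_0$ be the probabilities of $a_i=1$ given $E$ and its complement. The witness can replace the observed contribution of $S^c$ by an independent draw from its law given $E$. By independence of the two sides, this obtains $a_i=1$ with probability $p_1$. Hence $(p_0+p_1)/2\ge p_1-1/4-\delta$. It follows that $U=(1+p_1-p_0)/2\le3/4+\delta$, for steps of any size. ∎

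### Finite games on many fronts

The seal does not require real-valued positions. Let positions, actions and tells be finite, with $f$ defined on the product of the position sets and $b$ one-to-one. Call $f$ *inseparable* if, for every split of the team, some level set of $f$ is not a product across that split.

Every nonconstant symmetric fact qualifies, including parity, count and majority. Indeed, fix all members but two on opposite sides of the split. If the level sets were products, $f(x,y)=f(y,x)$ would force $f(x,x)=f(x,y)=f(y,y)$, and $f$ would ignore both members.

Play $n$ independent copies of the game simultaneously, with payoffs averaged over these *fronts*. The witness sees all $n$ facts before reacting. Each member may display a position of its choice on at most $m=\lceil n^{1-1/(4N)}\rceil$ fronts, a vanishing fraction.

**Theorem 3 (Finite games).** For an inseparable finite game with a hostile witness and additive team payoffs, the committed value converges to $V_{WC}+\theta D_{WC}$ of a single front. There are policies under which every best response gives this limit and has $D\to0$.

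The team uses the $m$ fronts to send a sealed random audit of the others. The proof is in *Materials and Methods*.

### Scope and open questions

The results require commitment and a tell that every member reads exactly. In Theorem 1, the precision needed grows as steps and errors shrink, and the code is shown to exist without being made efficient. Payoffs are bounded, so the unbounded Gaussian model is not a special case. We do not characterize Eq. 1 for a team that cannot move at all, and Proposition 1 shows that this is a different problem. The value under private reading noise remains open.

## Discussion

*In the design of silent teams*, small private motions can serve as authentication. An opponent that senses only an inseparable aggregate cannot tell which members produced it, so it cannot predict which false reactions would look consistent to them. Eq. 2 is a rank test for this protection.

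*In the economics of information*, the distinction between soft claims and hard evidence can depend on what the receivers do. Under our assumptions, vanishing steps remove every constraint against imitation and leave only the witness's option to refuse. That option still has a price. A team facing a hostile witness may learn every position and yet have to act on that knowledge badly enough to make delivery worthwhile. With additive payoffs, what it keeps over the witness-commitment outcome is exactly the cost of concealment.

## Materials and Methods

### A sealing lemma

Let $M\to\infty$, and write $A\lesssim B$ for $A\le M^{o(1)}B$, uniformly in the other variables. Fix a nondecreasing submodular function $\rho$ on subsets of $\mathcal N$ with $\rho(\emptyset)=0$ and $\rho(\mathcal N)=k$, satisfying Eq. 2. Its values need not be integers.

Member $i$ holds one of $M^{o(1)}$ messages $q_i$, with any joint law. Each message has a law on *codewords*, and a codeword records its message. Codewords are *fresh* if drawn independently from these laws.

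A vector $c$ of codewords has a *signature* $z(c)\in Z\cup\{*\}$, where $|Z|\lesssim M^k$. It generates a random observation $y$, which has a signature $z(y)$. A *match* is the event $z(y)=z(c)\in Z$. Assume:

- **(H1)** For any messages, nonempty $S$, fixed $c_{S^c}$ and $\zeta\in Z$, fresh codewords on $S$ give $z(c)=\zeta$ with probability $\lesssim M^{-\rho(S)}$.
- **(H2)** There is a probability measure $\nu$ such that, for every $c$, the law of $y$ restricted to a match has a density $g_c\lesssim M^k$ with respect to $\nu$.
- **(H3)** With fresh codewords, a match has probability $1-o(1)$.

**Lemma 1.** There are decoders and lists of codewords, one list for each member and message, such that the following hold when each member draws uniformly from the list for its message.

(a) The law of $(q,y)$ is within $o(1)$ in total variation of its law under fresh codewords.

(b) Uniformly over claims $\zeta$ generated from $(q,y)$ and independent randomness, with probability $1-o(1)$ all members output $q$ if $\zeta=z(y)$, and all reject otherwise.

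*Proof. Step 1: list sizes.* For an ordering of the members, let $v$ be the vector of marginal contributions to $\rho$. Then $v\ge0$, $v(\mathcal N)=k$, and submodularity gives $v(S)\le\rho(S)$ (16). If a nonempty proper $S$ comes last, then $v(S)=k-\rho(S^c)<\rho(S)$.

The average over orderings, the Shapley value $\beta$, therefore has $\beta(S)\le\rho(S)-4\eta$ for some $\eta>0$ and all nonempty proper $S$. Set $r_i=\beta_i+\eta/N$. Then

$$r(\mathcal N)=k+\eta,\qquad r(S)\le\rho(S)-3\eta\quad(\emptyset\ne S\ne\mathcal N).\tag{4}$$

For each message of member $i$, create $\lceil M^{r_i}\rceil$ *labels* and give each a fresh codeword. An *arrangement* is one label for each member, and its signature is that of its codewords.

Given a claim $\zeta\in Z$, a member lists the arrangements with signature $\zeta$ that contain its own label. If there is exactly one, it outputs that arrangement's messages. In all other cases, including $\zeta\notin Z$, it rejects.

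*Step 2: disguise.* This is a second-moment form of channel resolvability (17). Fix $q$. Let $\hat g$ be the average of $g_c$ over arrangements with messages $q$, and let $\bar g=\mathbb E\hat g$, which is its value under fresh codewords.

Arrangements with no common label are independent. For $S\ne\mathcal N$, the fraction of pairs that differ exactly on $S$ is at most $M^{-r(S^c)}$. For such a pair, (H1) and (H2) give $\mathbb E[g_c(y)g_{c'}(y)]\lesssim\bar g(y)M^{k-\rho(S)}$. By Eq. 4,

$$k-\rho(S)-r(S^c)=r(S)-\rho(S)-\eta\le-\eta .$$

So $\operatorname{Var}\hat g(y)\lesssim M^{-\eta}\bar g(y)$, and Cauchy–Schwarz gives $\mathbb E\int|\hat g-\bar g|\,d\nu\lesssim M^{-\eta/2}$. By (H3), the expected probability of no match is $o(1)$. Markov's inequality now shows that, for lists of probability $1-o(1)$, part (a) holds and a match has probability $1-o(1)$.

*Step 3: few arrangements share a label.* Fix an integer $t>\max\{1,k/\eta\}$ and put $K=N!(t-1)^N$. The sunflower lemma (18) states that among more than $K$ distinct $N$-element sets, some $t$ have all pairwise intersections equal.

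Suppose more than $K$ arrangements with one signature in $Z$ contain a given label. Then $t$ of them share their labels on $S^c$ and have pairwise distinct labels on $S$, for some nonempty proper $S$. By (H1), the expected number of such configurations is

$$\lesssim\max_S\ |Z|\,M^{r(S^c)}\big(M^{r(S)-\rho(S)}\big)^t\lesssim M^{2k+\eta-3\eta t},$$

which tends to 0. So with probability $1-o(1)$, every label lies in at most $K$ arrangements of each signature in $Z$.

*Step 4: few arrangements can be misread.* For $\zeta_0,\zeta\in Z$, possibly equal, a *crossing* is an ordered pair of distinct arrangements that share a label and have signatures $\zeta_0$ and $\zeta$. By (H1) and Eq. 4, their expected number is

$$\lesssim M^{r(\mathcal N)-k}\max_{\emptyset\neq S\neq\mathcal N}M^{r(S)-\rho(S)}\le M^{-2\eta}.$$

Crossings on disjoint labels are independent events. As in (19), $t$ disjoint crossings therefore occur with probability $\lesssim M^{-2\eta t}$. Since $|Z|^2\lesssim M^{2k}$ and $\eta t>k$, with probability $1-o(1)$ no pair $(\zeta_0,\zeta)$ has $t$ disjoint crossings.

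Fix lists satisfying Steps 2 to 4. Let $\mathcal C(\zeta_0,\zeta)$ be the set of first arrangements of crossings, empty if either signature is outside $Z$. A maximal disjoint family of crossings uses fewer than $2Nt$ labels, and every crossing contains one of them. Each such label lies in at most $K$ arrangements of signature $\zeta_0$. It also lies in at most $K$ of signature $\zeta$, and each of these meets at most $NK$ of signature $\zeta_0$. Hence

$$|\mathcal C(\zeta_0,\zeta)|\le C_0:=2Nt(K+NK^2),$$

a constant independent of $M$.

*Step 5: no claim succeeds in misleading.* It suffices to treat a deterministic claim $\zeta(q,y)$. Suppose there is a match and the true arrangement lies outside $\mathcal C(z(y),\zeta)$. Then no other arrangement of signature $\zeta$ contains any member's label. Every member finds only the true arrangement if $\zeta=z(y)$, and finds none otherwise.

Given $q$, each arrangement has probability at most $M^{-r(\mathcal N)}$. The probability of a match with the true arrangement in $\mathcal C(z(y),\zeta(q,y))$ is thus at most

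$$\int C_0\,M^{-r(\mathcal N)}\sup_cg_c(y)\,d\nu(y)\lesssim M^{-\eta}.$$

This proves (b). ∎

### Proof of Theorem 1

The rank $\rho$ is the dimension of a sum of subspaces, so it is nondecreasing and submodular. For small $\ell$, choose finitely many *good* products of cubes, of total probability at least $1-\delta/4$, whose closures lie in the open set of Assumption 2. Let $\Omega$ be the union of these closures. Also take $\ell$ so small that averaging the density over products of cubes changes the law of $o$ by at most $\delta/4$. Keep $\ell$ fixed.

We need one estimate. Take a product of cubes of side $s$ inside a good product, fix $x_{S^c}$ in it, and draw $x_S$ uniformly. Then for all $y$ and $\lambda>0$,

$$\Pr(|f(x)-y|\le\lambda)\le C(\lambda/s)^{\rho(S)}.\tag{5}$$

To prove this, cover $\Omega$ by finitely many boxes, on each of which some $\rho(S)\times\rho(S)$ submatrix of $\partial f/\partial x_S$ stays close to a fixed invertible matrix. In such a box, vary only the corresponding coordinates. Then $|f(x)-f(x')|\ge c_1|x-x'|$ for a constant $c_1>0$, so each slice of $\{|f-y|\le\lambda\}$ has measure $O(\lambda^{\rho(S)})$. Fubini's theorem gives Eq. 5.

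Apply Lemma 1 conditional on the cubes being good. A codeword is a uniform point of the member's cube. Divide the cube into tiles of side $\ell/M$, and let the member stand uniformly in the tile containing its codeword. The observation is $y=f(x)$.

Divide $\mathbb R^k$ into cells of side $(\log M)/M$, and let $Z$ be the set of cells meeting $f(\Omega)$. The signature of $c$ is the cell of $f(c)$ if its cubes form a good product, and $*$ otherwise. Let $\nu$ be uniform on a box containing $f(\Omega)$.

Eq. 5 with $s=\ell$ gives (H1). With $S=\mathcal N$, $s=\ell/M$ and $\lambda\downarrow0$, it gives (H2). For (H3), note that $|f(x)-f(c)|=O(1/M)$. By Eq. 5, $f(c)$ has a bounded density on a bounded set, so it lies this close to a cell wall with probability $O(1/\log M)$.

A member whose cube belongs to no good product stands uniformly in its cube and rejects. With fresh codewords, $x$ is uniform on its product of cubes, so the law of $(q,f(x))$ is within $\delta/4$ of that of $(q,\varphi)$. Taking $M$ large enough that the errors in Lemma 1 are below $\delta/4$ proves both parts. ∎

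### Proof of Theorem 3

*The seal.* Let $X$ be a uniform profile of positions, and let $\rho(S)=\mathsf H(f(X)\mid X_{S^c})$, where $\mathsf H$ is entropy in nats. This function is nondecreasing, and it is submodular because the coordinates of $X$ are independent. Independence also gives

$$\rho(S)+\rho(S^c)-\rho(\mathcal N)=I(X_S;X_{S^c}\mid f(X)),$$

which is positive by inseparability.

Put $M=e^m$. Codewords are uniform strings of $m$ positions, displayed on the first $m$ fronts. Let $y$ be the resulting string of facts, with $z(y)=y$. Call $c$ typical if, under the uniform law,

$$|\log\Pr(y\mid c_{S^c})+m\rho(S)|\le m^{2/3}\quad\text{for all }S.$$

Set $z(c)=y$ for typical $c$, and $z(c)=*$ otherwise. Let $Z$ be the set of typical signatures and $\nu$ the uniform law on it. Typicality gives (H1) and $|Z|\lesssim M^{\rho(\mathcal N)}$, hence (H2). Chebyshev's inequality gives (H3).

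*The policy.* Write $B=V_{WC}+\theta D_{WC}$. By additivity and the minimax theorem, some one-front policy $\pi^*$ ensures $U+\theta D\ge B$. In particular it earns at least $B$ against honesty. A constant action profile $a^0$ earns at most $B$. If it earns $B$, always playing it suffices. Otherwise fix a small $\tau>0$, and choose a fraction of fronts such that playing $\pi^*$ there and $a^0$ elsewhere earns $B-\tau$ against honesty.

Each member samples each of the last $n-m$ fronts independently with probability $p=n^{-1/(2N)}$. Its message is its sample together with its positions there. If the sample exceeds $2pn$ fronts, which has probability $o(1)$, the message is empty. There are $e^{O(pn\log n)}=M^{o(1)}$ messages.

Members obtain the claim by applying $b^{-1}$ to the first $m$ tells, reading a blank if this is impossible. A member *passes* the witness if it decodes a message profile and, according to that profile, the tell is honest on every front sampled by all members. It then uses the mixture above. Otherwise it uses $\pi^*$ everywhere.

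*Incentives.* The positions and samples affect the labels and $y$ only through $q$. By Lemma 1, up to a uniform $o(1)$ error, we may assume two things. First, $y$ is independent of all positions and samples. Second, all members pass if the claim equals $y$ and the common sample contains no lie, and none passes otherwise. The first $m$ fronts contribute $o(1)$ to payoffs.

Given the witness's information and tells, passing is then independent of the positions. If it lies on $\lambda n$ of the remaining fronts, it passes with probability at most $e^{-\lambda\sqrt n}$. So $\mathbb E[\lambda;\text{pass}]\to0$.

After a failure, the conditional expectation of $u+\theta d$ on a front with fact $\varphi$ is at least

$$G(\varphi)=\min_w\big(\mathbb E_{\pi^*}[u\mid\varphi,w]+\theta d(w,\varphi)\big),$$

and $\mathbb EG\ge B$. The law of large numbers for the facts therefore gives, uniformly over witness strategies,

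$$U+\theta D\ \ge\ B-\tau+\tau\Pr(\text{fail})-o(1).$$

Honesty gives $B-\tau+o(1)$. Every best response thus has $\Pr(\text{fail})\to0$, $D\to0$ and $U\to B-\tau$. Let $\tau\to0$ slowly.

*Upper bound.* Against any policy, let the witness apply its optimal one-front commitment strategy independently to each displayed fact. Let $\tilde w$ be the tells that the same random draws would produce if nobody moved. The actual tells differ from $\tilde w$ on at most $Nm$ fronts, so they lie in a set of $e^{o(n)}$ strings determined by $\tilde w$.

Condition on $\tilde w$ and on member $i$'s positions and private randomness. The fronts remain independent, and the member's actions lie in a fixed set of $e^{o(n)}$ strings. By Hoeffding's inequality and a union bound, its expected average payoff exceeds that of its best reply to $\tilde w$ by at most $o(1)$.

Summing over members gives $U\le V_{WC}+o(1)$, while $D=D_{WC}+o(1)$. A best response minimizes $U+\theta D$, so it has $U\le B+o(1)$. ∎
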